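\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\score}{\operatorname{score}}

\title{Short Proofs for Ranking with Partitioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
In Boardman's model of ranking with partitioning, the vertices of a graph carry positive values, connected sets of vertices may be merged, and one asks how far merging can move the rank of a fixed set. We give a short proof of Boardman's approximation theorem for maximizing rank on complete graphs, including its instance-dependent terms. One greedy algorithm and one weight function replace a four-parameter search and its exchange analysis. We also give short proofs of the complexity classification of the model's four problems on general graphs. An extra greedy step removes the additive constant from the approximation theorem. On complete graphs, this yields ratio $3/2$ for maximizing rank and ratio $10/9$ for maximizing rank percentile, neither of which can be improved unless $\mathrm{P}=\mathrm{NP}$.
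\end{abstract}

\section{Introduction}

The place of an item in a ranking depends on how its competitors are grouped. A source of emissions can fall many places when smaller sources are pooled, and rise when larger ones are pooled. Boardman \cite{boardman} measures this effect through four problems: minimize or maximize the rank, or the rank percentile, of a special set over all groupings of the other items into connected subsets of a similarity graph.

Two results form the theoretical core of that work. The first is a classification: minimizing rank is easy, and the other three problems are NP-hard \cite[Theorems 2.4, 2.6, 2.7]{boardman}. The second, which has the longest proof and which we regard as the main theorem, is a polynomial-time algorithm for maximizing rank on complete graphs with guarantee
\begin{equation}\label{eq:main}
\OPT \le \tfrac32\ALG + 1 - \tfrac12(l_0+m_0) - \tfrac12 i^*
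\end{equation}
\cite[Theorem 3.4]{boardman}. Here $l_0+m_0$ counts the other items worth at least as much as the special set. The number $i^*$ counts the groups of an arbitrary optimal solution in which each item is worth at least half, but less than all, of the special set. The original algorithm searches over four integer parameters and splits the remaining items into further size classes. Its analysis rearranges an optimal solution and compares it with one iteration of the search.

We prove \eqref{eq:main} with a different algorithm, which sorts the items once and makes no guesses. The point at which its first step stops determines a weight for every item. Every set the algorithm completes weighs at most $3$, and every set of an optimal solution weighs at least what it contributes to the inequality. Adding up the weights proves the theorem. We use no result of \cite{boardman}, and our only external facts are the NP-hardness of {\sc Vertex Cover} and {\sc Partition} \cite{karp}.

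Section \ref{sec:general} defines the problems and proves the classification. Section \ref{sec:main} proves \eqref{eq:main} and depends only on the definitions. Section \ref{sec:sharp}, which is not needed for \eqref{eq:main}, removes the term $+1$ and treats percentiles on complete graphs. Section \ref{sec:future} poses two questions. We do not revisit the other special cases and variants in \cite{boardman}.

On complete graphs, maximizing rank is the bin covering problem. Assmann, Johnson, Kleitman and Leung \cite{ajkl} analyzed its greedy rule, Dual Next Fit, and gave algorithms that asymptotically cover $2/3$ and $3/4$ of the optimal number of bins. Csirik, Frenk, Labb\'e and Zhang \cite{cflz} gave simple algorithms with these ratios, and an asymptotic approximation scheme is known \cite{cjk}. A ratio alone does not supply the $i^*$ term of \eqref{eq:main}.

The closest precedent for our algorithm is the offline scheme of Boyar, Favrholdt, Kamali and Larsen \cite[Section 4.2.1]{bfkl}. It reserves bins for the largest items, pairs the other items of size at least $1/2$, and applies Dual Next Fit to the rest. Brodnik, Nilsson and Vujovi\'c \cite{bnv} and Boardman use the same outline. Boyar et al.\ also fill a gap $d$ either with one item or with lesser items of total size at most about $2d$, a dichotomy that we use as well. In all three works, the number of reserved bins is taken from an optimal solution or found by search. Weight functions are a standard tool in bin packing; see \cite{ggu}. What we add is a stopping rule that fixes the number of reserved bins greedily, a filling order that produces the dichotomy automatically, and a single weight function that accounts for every term of \eqref{eq:main}.

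\section{The General Case}\label{sec:general}

An instance consists of a graph $G=(V,E)$, a positive rational value $\mu(v)$ for each vertex, and a special set $S^*\subseteq V$ that is connected or empty. Write $\mu(S)=\sum_{v\in S}\mu(v)$ and $U=V\setminus S^*$. A \emph{valid partition} consists of $S^*$ together with a partition of $U$ into nonempty connected sets, which we call its \emph{parts}.

\begin{definition}
A connected set $S\subseteq U$ is large, medium or small according as $\mu(S)$ is greater than, equal to or less than $\mu(S^*)$. The same words apply to an element $v\in U$ through the set $\{v\}$.
\end{definition}

Suppose a valid partition has $l$ large, $m$ medium and $s$ small parts. {\sc Rank Minimization} minimizes the rank $1+l$, and {\sc Rank Maximization} maximizes the rank $1+l+m$. {\sc Rank Percentile Minimization} and {\sc Rank Percentile Maximization} optimize the percentile
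\[
\frac{l+\frac12 m+\frac12}{l+m+s+1}.
\]
When $m=0$, the percentile increases with $l$ and decreases with $s$.

The three theorems below are due to Boardman. The first and third proofs are condensed forms of the original arguments. The second keeps the original clique construction, but needs neither a calibrated starting percentile nor a lemma on merging parts.

\begin{theorem}\label{thm:min}
{\sc Rank Minimization} can be solved in polynomial time.
\end{theorem}

\begin{proof}
Each component of $G[U]$ with a large vertex contains a large part of every valid partition. Taking these components whole and all other vertices as singletons attains this lower bound.
\end{proof}

\begin{theorem}\label{thm:percmin}
Minimizing the rank percentile is NP-hard.
\end{theorem}

\begin{proof}
Let $H$ be a graph with $n$ vertices, at least two edges, and minimum vertex cover size $\tau$. By tripling $n$ with isolated vertices, we may assume $\tau\le n/3$. Form $G$ from a clique on $V(H)$ whose vertices have value $1$. For each edge of $H$, add a vertex of value $n+2$ adjacent to its two endpoints. Let $S^*$ be one further isolated vertex of value $n+1$. A part is then large if it contains an edge vertex and small otherwise, so $l\ge1$, $m=0$ and $s\le n$.

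If $l=1$, the large part contains all edge vertices. Being connected, it also contains an endpoint of every edge, so $s\le n-\tau$. Equality is attained by joining a minimum cover to the edge vertices and leaving the rest as singletons. The least percentile with $l=1$ is therefore $\frac{3/2}{n-\tau+2}$. If $l\ge2$, the percentile is at least $\frac{5/2}{n+3}$, which is greater because $5(n-\tau+2)\ge\frac{10}{3}n+10>3(n+3)$. Hence the minimum percentile determines $\tau$.
\end{proof}

\begin{theorem}\label{thm:maxhard}
Both maximization problems are NP-hard, even on complete graphs. There, for every $\epsilon>0$, it is NP-hard to approximate the maximum rank within $\frac32-\epsilon$ or the maximum percentile within $\frac{10}{9}-\epsilon$.
\end{theorem}

\begin{proof}
Take an instance of {\sc Partition} consisting of positive integers with even sum $2T$. Use them as the values of $U$ in a complete graph, and let $S^*$ be one vertex of value $T-\frac12$. No set is medium, and a set is large exactly when its value is at least $T$. If the integers split evenly, rank $3$ and percentile $\frac56$ are attainable. Otherwise $l\le1$, so the rank is at most $2$ and the percentile is at most $\frac34$. The ratios are $\frac32$ and $\frac{10}{9}$.
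\end{proof}

\section{Algorithms for the Complete Graph Case}

From now on $G$ is complete, so every partition of $U$ is allowed. If $S^*=\emptyset$, the partition into singletons is optimal for both maximization problems and satisfies all the bounds below. Otherwise, scale the values so that $\mu(S^*)=1$.

\begin{definition}
An element $v\in U$ is big if $\mu(v)\ge1$, intermediate if $\frac12\le\mu(v)<1$, and tiny if $\mu(v)<\frac12$. A set $S\subseteq U$ is complete if $\mu(S)\ge1$.
\end{definition}

The rank to be maximized is one plus the number of complete parts. Let $l_0$ and $m_0$ count the large and medium elements, so that there are $l_0+m_0$ big elements. Fix any optimal partition $P^*$. Let $\OPT$ be its rank, and let $i^*$ be the number of its parts, complete or not, that consist only of intermediate elements. We write $\ALG$ for the rank that an algorithm achieves.

\subsection{The Approximation Theorem}\label{sec:main}

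\begin{theorem}[Boardman]\label{thm:main}
On complete graphs, {\sc Rank Maximization} has a polynomial-time algorithm with
\[
\OPT \le \tfrac32\ALG + 1 - \tfrac12(l_0+m_0) - \tfrac12 i^*.
\]
\end{theorem}

\begin{proof}
The algorithm has three steps.
\begin{enumerate}
\item Go through the elements of value greater than $\frac34$, largest first. Start a set with the current element and add unused tiny elements, \emph{largest first}, until the set is complete. (A big element needs none.) If all the unused tiny elements together would not suffice, leave them and the current element unused, and end this step early.
\item Group the unused intermediate elements in pairs, possibly leaving one over.
\item Add the unused tiny elements one at a time to a set, starting a new set whenever the current one becomes complete.
\end{enumerate}
The leftover set $L$ consists of at most one intermediate element and the unfinished set of Step 3. If nonempty, it forms a final part. Let $a$ be the number of sets completed in the three steps, so $a\le\ALG-1$. The algorithm uses $O(|U|\log|U|)$ arithmetic operations.

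\medskip\noindent\emph{The weights.}
If Step 1 ends early at an element $u$, put $d=1-\mu(u)$. Otherwise put $d=\frac14$. In both cases $0<d\le\frac14$. Call an intermediate element a \emph{seed} if Step 1 uses it, and a \emph{spare} if not. Seeds have value at least $1-d$, and spares have value at most $1-d$. Define
\[
w(v)=\begin{cases}
3 & \text{if $v$ is big},\\
2 & \text{if $v$ is a seed},\\
3/2 & \text{if $v$ is a spare},\\
\min\{1,\ \mu(v)/(2d)\} & \text{if $v$ is tiny},
\end{cases}
\]
and extend $w$ additively to sets. A tiny element has $w(v)\ge2\mu(v)$, with equality when $d=\frac14$.

\medskip\noindent\emph{The optimal partition.}
For a part $S$, let
\[
\score(S)=2\cdot\mathbf 1_{\{S\text{ is complete}\}}+\#\{\text{big elements of }S\}+\mathbf 1_{\{S\text{ has only intermediate elements}\}}.
\]
We check that $w(S)\ge\score(S)$.
\begin{itemize}
\item[(a)] If $S$ has $k\ge1$ big elements, then $w(S)\ge3k\ge k+2=\score(S)$. In the remaining cases $S$ has no big element.
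\item[(b)] If $S$ has at least two intermediate elements, then $w(S)\ge3\ge\score(S)$.
\item[(c)] Suppose $S$ has exactly one intermediate element $v$. If $S$ is not complete, then $w(S)\ge\frac32>1\ge\score(S)$. If $S$ is complete, its score is $2$, which $v$ alone supplies if it is a seed. If $v$ is a spare, the tiny elements of $S$ have total value at least $d$, so they supply the missing $\frac12$.
\item[(d)] If $S$ has only tiny elements, then $w(S)\ge2\mu(S)\ge\score(S)$.
\end{itemize}
Summing over the parts of $P^*$ gives
\begin{equation}\label{eq:lower}
2(\OPT-1)+l_0+m_0+i^*\le w(U).
\end{equation}

\noindent\emph{The algorithm's partition.}
Big singletons and pairs of spares weigh $3$. Next consider a seed, which lacks at most $d$. If it receives one tiny element, that element weighs at most $1$. If it receives several, those before the last have total value less than $d$. The last is no larger than the first, so together they have value less than $2d$ and weight less than $1$. Either way, the seed's set weighs at most $3$.

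If $d=\frac14$, each set completed in Step 3 has value less than $\frac32$ and hence weight less than $3$, and the unfinished set weighs less than $2$. If $d<\frac14$, then Step 1 ended early, leaving tiny elements of total value less than $d$. These complete no set and weigh less than $\frac12$. In both cases $w(L)<\frac32+2$, so
\begin{equation}\label{eq:upper}
w(U)<3a+\tfrac72 .
\end{equation}

The left side of \eqref{eq:lower} is an integer, so by \eqref{eq:upper} it is at most $3a+3\le3\ALG$. This is the claimed inequality.
\end{proof}

\subsection{Removing the Additive Constant}\label{sec:sharp}

The term $+1$ comes from the unpaired spare, and one more greedy step eliminates it. By Theorem \ref{thm:maxhard}, the resulting ratio of $\frac32$ is best possible unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}\label{thm:sharp}
On complete graphs, {\sc Rank Maximization} has a polynomial-time algorithm with
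\[
\OPT \le \tfrac32\ALG - \tfrac12(l_0+m_0) - \tfrac12 i^*.
\]
\end{theorem}

\begin{proof}
Insert the following after Step 1. If the number of spares is odd, withhold a largest spare $x$ from Step 2. If the unused tiny elements suffice to complete $\{x\}$, add them one at a time until it is complete, and count this set in $a$. Otherwise $x$ and all of them form $L$. The number $d$ and the weights are unchanged, and $x$ still counts as a spare.

It suffices to show that the left side of \eqref{eq:lower} is less than $3a+2$, since it is then at most $3a+1\le3\ALG-2$. If the number of spares is even, then $w(L)<2$. If it is odd and $d<\frac14$, then $x$ cannot be completed and $w(L)<\frac32+\frac12$. In both cases $w(U)<3a+2$, as required.

So suppose that the number of spares is odd and $d=\frac14$. Put $\sigma=\frac32-2\mu(x)\in[0,\frac12]$. The algorithm's set containing $x$ weighs twice its value plus $\sigma$. This is less than $3+\sigma$ if the set is completed, and less than $2+\sigma$ if the set is $L$. The other sets obey the previous bounds, and a leftover set without $x$ weighs less than $2$. Hence $w(U)<3a+2+\sigma$.

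Some part $S$ of $P^*$ contains an odd number of spares. We claim that $w(S)\ge\score(S)+\sigma$. In case (a), a spare gives a surplus of $\frac32$. In case (b), $S$ contains three spares, or a spare and a seed, so $w(S)\ge\frac72$. In case (c), an incomplete $S$ has surplus at least $\frac12$, while a complete $S$ with spare $v$ has
\[
w(S)=2\mu(S)+\tfrac32-2\mu(v)\ge2+\sigma .
\]
Case (d) does not occur. Thus the left side of \eqref{eq:lower} is at most $w(U)-\sigma<3a+2$.
\end{proof}

Both algorithms use $S^*$ only through the threshold $\mu(S^*)$. To count only large parts, rescale all values to integers and raise the threshold by $\frac12$. This lets us match the second bound of Theorem \ref{thm:maxhard} as well.

\begin{corollary}
On complete graphs, {\sc Rank Percentile Maximization} has a polynomial-time $\frac{10}{9}$-approximation algorithm.
\end{corollary}

\begin{proof}
Assume $U\neq\emptyset$. If $\mu(U)\le\mu(S^*)$, the single part $U$ is optimal, because any other partition has at least two parts, all small. Otherwise, let $l^*\ge1$ be the maximum number of disjoint large sets. With the raised threshold, Theorem \ref{thm:sharp} finds $l'$ large parts with $2l^*\le3l'+1$, so $l'\ge1$. Merging any other part into a large one gives percentile $\frac{2l'+1}{2l'+2}$. Every valid partition has percentile
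\[
\frac{l+\frac12m+\frac12}{l+m+s+1}\le\frac{l+\frac12}{l+1}\le1-\frac1{2l^*+2}\le\frac{3l'+2}{3l'+3}.
\]
The approximation ratio is therefore at most $\frac{6l'+4}{6l'+3}\le\frac{10}{9}$.
\end{proof}

\begin{remark}
The results of Section \ref{sec:general} hold whether or not medium parts count toward the rank. Neither reduction has ties, and in Theorem \ref{thm:min} one may read ``large or medium'' for ``large.'' Theorems \ref{thm:main} and \ref{thm:sharp} count medium parts, as does the definition of {\sc Rank Maximization} in \cite{boardman}. If medium parts do not count, both theorems hold with all classes of elements defined by the raised threshold, which drops the $m_0$ term. That change is necessary: eight medium elements would give $\OPT=5$, while the right side of \eqref{eq:main} would be at most $\frac92$.
\end{remark}

\section{Future Work}\label{sec:future}

Our algorithms use completeness of the graph whenever they place two elements together. It would be interesting to know which sparser graph classes admit a similar weighting argument. For complete graphs, one may ask whether a second stopping threshold gives an equally short proof of an asymptotic $\frac43$ bound that retains a term in $i^*$.

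\begin{thebibliography}{9}

\bibitem{boardman} S. Boardman. Ranking with Partitioning. arXiv:2605.02874, 2026.

\bibitem{karp} R. M. Karp. Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, Plenum, 1972, 85--103.

\bibitem{ajkl} S. F. Assmann, D. S. Johnson, D. J. Kleitman and J. Y-T. Leung. On a dual version of the one-dimensional bin packing problem. \emph{Journal of Algorithms} 5(4) (1984), 502--525.

\bibitem{cflz} J. Csirik, J. B. G. Frenk, M. Labb\'e and S. Zhang. Two simple algorithms for bin covering. \emph{Acta Cybernetica} 14(1) (1999), 13--25.

\bibitem{cjk} J. Csirik, D. S. Johnson and C. Kenyon. Better approximation algorithms for bin covering. In \emph{Proceedings of the 12th ACM--SIAM Symposium on Discrete Algorithms}, 2001.

\bibitem{bfkl} J. Boyar, L. M. Favrholdt, S. Kamali and K. S. Larsen. Online bin covering with advice. \emph{Algorithmica} 83(3) (2021), 795--821. Section numbers refer to arXiv:1905.00066.

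\bibitem{bnv} A. Brodnik, B. J. Nilsson and G. Vujovi\'c. Online bin covering with exact parameter advice. arXiv:2309.13647, 2023.

\bibitem{ggu} M. R. Garey, R. L. Graham and J. D. Ullman. Worst-case analysis of memory allocation algorithms. In \emph{Proceedings of the 4th ACM Symposium on Theory of Computing}, 1972.

\end{thebibliography}

\end{document}
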